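\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\blacksquare$\par\medskip}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{A Fourth-Root Law for Testing In-Degree One\\ in Gaussian Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure discovery in a Bayesian network (BN) usually rests on a bound for the maximum in-degree $\nabla_G$. \citet{dta23b} proposed testing the bound $\nabla_G\le 1$ before a network is fitted, but their test needs more observations than variables and misses some violations. We determine, up to logarithmic factors, how many observations this task requires for Gaussian data on $p$ variables. The misfit of a network is measured by the squared Wasserstein distance, per variable, between its standardized residuals and white noise. For large $p$ and $p^{-2}\le\epsilon\le c$, where $c$ is a small constant, testing $\nabla_G\le 1$ against all alternatives with misfit at least $\epsilon$ takes $1/\epsilon+p^{1/4}/\sqrt{\epsilon}$ observations. No assumption is made on faithfulness, edge strengths or condition numbers, and the rate is attained by a convex program of polynomial size. At fixed $\epsilon$ the assumption can therefore be tested with far fewer observations than variables, yet testing it takes exponentially more than the $O(\log p)$ observations needed to learn the network to the same accuracy. The same rate holds for every fixed in-degree bound if the ordering is known or the moral graph has bounded treewidth. For bounds above one with neither restriction, we show only that the exponent of $p$ lies between $1/4$ and $1/2$.
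\end{abstract}

\section{Introduction}

A Bayesian network (BN) describes the joint distribution of $p$ variables through a directed acyclic graph (DAG) in which each variable is generated from its parents. Recovering a network from data is known as structure discovery. When there are fewer observations than variables, structure discovery depends on a sparsity assumption, most often a bound on the maximum in-degree $\nabla_G$. The simplest such assumption is $\nabla_G\le 1$, under which the algorithm of \citet{cl68} is both fast and accurate.

\citet{dta23b} argued that this assumption should be tested before it is used. They gave a test for Gaussian data based on the largest eigenvalue of the normalized inverse covariance matrix. Their motivation was that a single global property ought to be easier to learn from a small sample than a whole network. The test, however, needs more observations than variables, and they point out that there are violations which it cannot detect. This leaves the basic question open. How many observations does it take to test the assumption, and is this fewer than it takes to learn the network?

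We answer the question for Gaussian data, up to logarithmic factors. We measure accuracy by a \emph{misfit} per variable, defined in Section 2, which is comparable to the Kullback--Leibler divergence per variable unless the residuals are nearly collinear. For a fixed small misfit $\epsilon$ and large $p$, the sample sizes compare as follows.

\begin{center}
\begin{tabular}{|l|c|}
\hline
Task & Observations\\
\hline\hline
Learn the distribution to misfit $\epsilon$, given that $\nabla_G\le1$ (known) & $O(\log p)$\\
Test $\nabla_G\le 1$ against all alternatives with misfit $\epsilon$ or more (Theorem \ref{thm:main}) & $p^{1/4+o(1)}$\\
Compute the eigenvalue statistic of \citet{dta23b} & more than $p$\\
\hline
\end{tabular}
\end{center}

So the assumption can be tested in very high dimensions, but in the worst case it is much harder to test than to use. The obstacle is that a bound on in-degree leaves out-degree free. A parent with many weakly dependent children can be impossible to locate while still correlating all of those children with one another. We prove that, below about $p^{1/4}$ observations, a forest of such parents cannot be told apart from a distribution that is far from every BN with in-degree up to a constant times $p/\log p$. Our test matches this bound by allowing for the effect of these parents without having to identify their children.

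The rate extends to any fixed in-degree bound when the ordering of the variables is known or the moral graph has bounded treewidth. For a fixed bound above one with neither restriction, the lower bound still holds, but our upper bound is only $p^{1/2+o(1)}$.

Section 2 gives definitions, earlier work and the matrix facts that we use. Section 3 describes the test and states the results. Section 4 discusses their consequences and limits. The upper bounds are proved in Appendix A and the lower bound in Appendix B.

\section{Background}

Throughout, $p\ge3$, and $c$ and $C$ are positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the unscaled Frobenius norm. Population covariance matrices are positive definite.

\subsection{Linear Bayesian Networks}

\begin{dfn}
For a DAG $G$ on $\{1,\dots,p\}$, let $pa_G(j)$ be the set of parents of $j$, and let $\nabla_G=\max_j|pa_G(j)|$. We write $\cG_k$ for the class of DAGs with $\nabla_G\le k$. The \emph{moral graph} of $G$ joins two vertices when both belong to one of the sets $\{j\}\cup pa_G(j)$.

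An undirected graph has \emph{treewidth} at most $w$ if there is a tree whose nodes carry sets of at most $w+1$ vertices, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Such a tree can be chosen with at most $p$ nodes.
\end{dfn}

\begin{dfn}
A \emph{Gaussian linear BN} on $G$ is a random vector satisfying $X=A^TX+e$, where $A_{ij}=0$ unless $i\in pa_G(j)$, and $e\sim N(0,\Sigma_e)$ with $\Sigma_e$ diagonal. Edge weights may be zero. If $\Sigma$ is the covariance matrix of $X$, then
\[
P=\Sigma^{-1}=UU^T,\qquad U=(I-A)\Sigma_e^{-1/2}.
\]
Column $j$ of $U$ is supported on $\{j\}\cup pa_G(j)$, and $U^TX$ is the vector of \emph{standardized residuals}. For a class $\cG$ of DAGs, $\cM(\cG)$ is the set of covariance matrices that arise in this way from some $G\in\cG$.
\end{dfn}

We take the mean to be zero. An unknown mean can be removed by differencing pairs of observations, which at most doubles the sample size.

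\begin{dfn}
Let $X\sim N(0,\Sigma)$, and let $\Sigma'=(U'U'^T)^{-1}$ be a proposed model, with $U'$ square. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma'^{-1}\Sigma$. These are also the eigenvalues of the true covariance matrix of the proposed residuals $U'^TX$. The \emph{misfit} of $\Sigma'$ is
\begin{equation}\label{eq:misfit}
d(\Sigma,\Sigma')=\frac1p\sum_{i=1}^p\big(\sqrt{\lambda_i}-1\big)^2=\frac1p\,\min_{O^TO=I}\big\|\Sigma^{1/2}U'-O\big\|_F^2 .
\end{equation}
We put $d(\Sigma,\cG)=\inf\{d(\Sigma,\Sigma'):\Sigma'\in\cM(\cG)\}$.
\end{dfn}

Thus $p\,d(\Sigma,\Sigma')$ is the squared $2$-Wasserstein distance between the law of the residuals and $N(0,I)$. It does not depend on the units of measurement. It satisfies
\begin{equation}\label{eq:kl}
p\,d(\Sigma,\Sigma')\le\sum_{i=1}^p(\lambda_i-1-\log\lambda_i)=2\,\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,\Sigma')\big),
\end{equation}
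and the two sides have the same order when the $\lambda_i$ are bounded away from zero.

\begin{dfn}
Given independent observations from $N(0,\Sigma)$, consider the hypotheses
\[
H_0:\ \Sigma\in\cM(\cG),\qquad\qquad H_A:\ d(\Sigma,\cG)\ge\epsilon .
\]
We write $n^*(\cG,\epsilon)$ for the smallest sample size at which some test has Type I error at most $.05$ throughout $H_0$ and Type II error at most $.05$ throughout $H_A$.
\end{dfn}

\subsection{Structure Discovery and Earlier Tests}

\citet{wang24} proved that the Chow--Liu algorithm learns a Gaussian tree from $n$ observations with Kullback--Leibler error $O(p\log p/n)$. In our terms, $O(\log p/\epsilon)$ observations give misfit $\epsilon$. A single specified covariance matrix can be tested at squared Frobenius separation of order $p/n$, however large $p/n$ is \citep{czz10,cm13}. This corresponds to a sample size of order $1/\epsilon$. It is natural to combine the two by learning a model and then testing the learned model, as \citet{adk15} did for discrete distributions. Our lower bound shows that here no method achieves the sum of these two sample sizes when $\epsilon$ is fixed and small.

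The test of \citet{dta23b} rests on a theorem of \citet{dta23a}: if $\nabla_G\le1$, then the eigenvalues of the normalized inverse covariance matrix are at most $2$. Other tests for Gaussian graphical models concern a specified graph \citep{vv09}, or assume a sparse and well-conditioned inverse covariance matrix under both hypotheses \citep{nll19}. For binary variables, \citet{cdks17} initiated the testing of BNs, and \citet{abcy23} showed that testing a small in-degree bound in total variation takes roughly $2^{p/2}$ observations. Two related problems are testing the sparsity of one regression \citep{cv19} and testing a null hypothesis that is only approximately specified \citep{cjkl22}. We know of no earlier determination of $n^*(\cG_1,\epsilon)$ in the range where it is smaller than $p$.

\subsection{Some Matrix Algebra}

\begin{dfn}
A vector is \emph{$s$-sparse} if it has at most $s$ nonzero entries. We write $\cC_s$ for the convex cone of all sums of matrices $vv^T$ with $v\in\mathbb R^p$ $s$-sparse. A value of $s$ above $p$ is always to be read as $p$.
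\end{dfn}

These are the matrices of factor width at most $s$ \citep{bcpt05}. Equivalently, they are sums of positive semidefinite matrices supported on $s\times s$ principal blocks. The inverse covariance matrix of a BN with $\nabla_G\le k$ belongs to $\cC_{k+1}$, and this is the fact behind the eigenvalue bound of \citet{dta23a}.

\begin{lem}[\citealp{ds01}]\label{lem:ds}
Let $Z$ be an $a\times b$ matrix of independent standard normal entries, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, every unit vector $v$ satisfies
\[
\sqrt a-\sqrt b-t\le |Zv|\le\sqrt a+\sqrt b+t .
\]
On this event, $\|Z^TZ-aI\|\le2\sqrt a(\sqrt b+t)+(\sqrt b+t)^2$.
\end{lem}

\section{Main Results}

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for $p\ge C$ and $p^{-2}\le\epsilon\le c$,
\[
c\left(\frac1\epsilon+\frac{p^{1/4}}{\sqrt\epsilon\,\log^3p}\right)\le n^*(\cG_1,\epsilon)\le C\left(\frac{\log p}{\epsilon}+\frac{p^{1/4}\log^{3/4}p}{\sqrt\epsilon}\right).
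\]
\end{thm}

The upper bound follows from Proposition \ref{prop:aligned}(a) and Theorem \ref{thm:upper}, and the lower bound from Theorem \ref{thm:lower}.

\subsection{The Hypothesis Test}

Split the data into three groups of $n$ observations, and let $\hat\Sigma_0,\hat\Sigma_1,\hat\Sigma_2$ be their uncentered sample covariance matrices. From the first group, compute the maximum likelihood estimate
\[
\hat P\in\operatorname*{argmin}\big\{\tr(M\hat\Sigma_0)-\log\det M:\ M^{-1}\in\cM(\cG)\big\}.
\]
It exists almost surely once $n$ exceeds the largest in-degree in $\cG$. For $\cG_1$ it is the Chow--Liu estimate. From the other two groups, define for symmetric $M$
\[
\hat F(M)=\tr\big[(M\hat\Sigma_1-I)(M\hat\Sigma_2-I)\big].
\]
This is a split-sample form of the statistic in \citet{czz10} and \citet{cm13}. It is an unbiased estimate of $\|\Sigma^{1/2}M\Sigma^{1/2}-I\|_F^2$.

The value $\hat F(\hat P)$ can be large under $H_0$, because small errors in many regressions that share a parent add up to a large eigenvalue. We therefore allow the fit to be corrected within a budget. For a sparsity level $s$ and a threshold $R$, let
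\begin{equation}\label{eq:T}
T=\inf\Big\{\hat F(\hat P-H):\ H\in\cC_s,\ \ \tr\big[H(\hat\Sigma_1+\hat\Sigma_2)\big]\le R\Big\},
\end{equation}
and reject $H_0$ when $T>R$. The function $\hat F$ is a convex quadratic. For $\cG_1$ we take $s=6$, so that \eqref{eq:T} is a convex program with $O(p^6)$ variables.

\subsection{Level and Power}

Each ordering of the variables gives a unique factorization $\Sigma^{-1}=UU^T$ in which $U$ is upper triangular in that ordering and has positive diagonal. Column $j$ of $U$ represents the standardized residual from the regression of $X_j$ on the earlier variables.

\begin{dfn}
A class $\cG\subseteq\cG_{s-1}$ is \emph{$s$-aligned} if for any two members of $\cM(\cG)$ there is an ordering in which, for every $j$, the $j$th columns of the two triangular factors are supported on a common set of at most $s$ vertices.
\end{dfn}

The ordering may depend on the pair, and the test never computes it.

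\begin{prop}\label{prop:aligned}
\begin{enumerate}
\item[(a)] The class $\cG_1$ is $6$-aligned \citep{dp17}.
\item[(b)] The DAGs in $\cG_k$ that respect a given ordering form a $(2k+1)$-aligned class.
\item[(c)] The DAGs whose moral graphs have treewidth at most $w\ge1$ form an $s$-aligned class with $s\le Cw\log p$.
\end{enumerate}
\end{prop}

\begin{thm}\label{thm:upper}
Let $\cG$ be $s$-aligned. Put $\eta_s=12\sqrt{s\log p/n}$, assume that $\eta_s\le1/2$, and take $R=8000\,p\,\eta_s^2$.
\begin{enumerate}
\item[(a)] Under $H_0$, we have $d(\Sigma,\hat P^{-1})\le16\eta_s^2$ with probability at least $.99$, and the test rejects with probability at most $.05$.
\item[(b)] Under $H_A$ with $0<\epsilon\le1$, the test rejects with probability at least $.95$, provided that
\[
n\ge C\left(\frac{s\log p}{\epsilon}+\frac{p^{1/4}(s\log p)^{3/4}}{\sqrt\epsilon}\right).
\]
\end{enumerate}
\end{thm}

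For $\cG_1$, the first claim in (a) is the known learning rate of the Chow--Liu algorithm.

\subsection{The Lower Bound}

Let $m=\lfloor p/2\rfloor$. Call the first $p-m$ vertices \emph{roots} and the last $m$ vertices \emph{leaves}. Let $\cG_\star\subseteq\cG_1$ consist of the DAGs in which no root has a parent and each leaf has either no parent or a single root as its parent.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $p\ge C$, $p^{-2}\le\epsilon\le c$ and $k=\lfloor cp/\log p\rfloor$. If the total number of observations is at most
\[
c\left(\frac1\epsilon+\frac{p^{1/4}}{\sqrt\epsilon\,\log^3p}\right),
\]
then for every test of $\Sigma\in\cM(\cG_\star)$ against $d(\Sigma,\cG_k)\ge\epsilon$, the worst-case Type I and Type II errors sum to at least $.9$.
\end{thm}

The bound therefore applies to every class between $\cG_\star$ and $\cG_k$. By \eqref{eq:kl}, it also applies when the alternatives are defined by a Kullback--Leibler divergence of at least $\epsilon p/2$.

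A rough calculation, which is not part of the proof, explains the exponent. An edge of weight $\beta$ cannot be located when $\beta^2\approx1/n$. A root with up to $\sqrt p$ such children is not noticeable either, since their contribution to its sum of squared sample correlations is below the noise level $\sqrt p/n$. There is room for about $\sqrt p$ such roots, and each creates about $p$ pairs of siblings with correlation $\pm\beta^2$. The total squared correlation is then $\sqrt p/n^2$ per variable. This can imitate a misfit of $\epsilon$ until $n^2\approx\sqrt p/\epsilon$. The proof shows that the imitation can be made to deceive every test.

\subsection{Larger In-Degree Bounds}

Proposition \ref{prop:aligned} and Theorems \ref{thm:upper} and \ref{thm:lower} combine to give the following.

\begin{cor}
Fix $k,w\ge1$, and let $\cG_\star\subseteq\cG\subseteq\cG_k$. Suppose that all members of $\cG$ respect one ordering, or that all have moral graphs of treewidth at most $w$. For large $p$ and $p^{-2}\le\epsilon\le c$, the sample size $n^*(\cG,\epsilon)$ is within a factor $O_{k,w}(\log^3p)$ of $1/\epsilon+p^{1/4}/\sqrt\epsilon$.
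\end{cor}

For example, this covers the DAGs in $\cG_k$ whose skeletons are forests, since their moral graphs have treewidth at most $k$. For the whole class $\cG_k$ we obtain a weaker bound.

\begin{thm}\label{thm:general}
Let $1\le k<p$ and $0<\epsilon\le1$. Apply the test with $\cG=\cG_k$, $s=p$ and $R=1500\,p\,\eta_{k+1}$. Both of its error probabilities are at most $.05$ when
\[
n\ge C\left(\frac{k\log p}{\epsilon^2}+\frac{\sqrt{kp\log p}}{\epsilon}\right).
\]
\end{thm}

These two results concern sample size only. We make no claim that the first-stage fit can be computed efficiently for these larger classes.

\section{Discussion and Future Work}

The results both support and qualify the proposal to test a sparsity assumption before using it. For Gaussian data, $\nabla_G\le1$ can be tested with a finite-sample guarantee when $n$ is far below $p$, and with power against every alternative of sufficient misfit. On the other hand, ignoring logarithms, the smallest misfit that can always be detected is $1/n+\sqrt p/n^2$ in the range of Theorem \ref{thm:main}, while the Chow--Liu fit has misfit at most of order $1/n$ when the assumption is true. Below $n\approx\sqrt p$, no test can certify the accuracy that the assumption promises. Below $n\approx p^{1/4}$, a failure to reject is compatible with a distribution that has no sparse approximation at all.

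There are three limitations. First, for $k\ge2$ with an unknown ordering and no treewidth bound, we have not determined the exponent. The difficulty is that two such networks need not have a common sparse ordering. Second, the constants and logarithms have not been optimized and we report no simulations. The theorems describe growth with $p$, and they say nothing about a study with a few dozen variables. Third, the upper bounds use normality. Extending them to other error distributions, and to non-linear networks, remains open.

\appendix

\section{Proofs of the Upper Bounds}

\subsection{Aligned Classes}

Given an undirected graph and an ordering, let $\partial(v)$ be the set of earlier vertices that can be reached from $v$ by a path whose interior vertices all come after $v$. This set separates $v$ from the other earlier vertices. A BN satisfies the global Markov property with respect to its moral graph, and hence with respect to any graph containing it \citep{l96}. For such a graph, the regression of $X_v$ on the earlier variables therefore involves only $\partial(v)$.

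\medskip
\noindent\textbf{Proof of Proposition \ref{prop:aligned}:} The Ordering Lemma of \citet{dp17} states that any two trees on the same vertices admit an ordering with $|\partial_1(v)\cup\partial_2(v)|\le5$ for all $v$. Moral graphs of members of $\cG_1$ are contained in trees, so (a) follows. For (b), use the given ordering.

For (c), first note that $\nabla_G\le w$, because a vertex and its parents form a clique of the moral graph. Put $b=w+1$, and take decomposition trees for the two moral graphs, each with at most $p$ nodes. In each tree, assign every vertex a \emph{home} node whose bag contains it. We build the ordering by \emph{cutting} the nodes of the two trees one at a time. Cutting a node appends to the ordering all vertices of its bag that have not yet been placed. A \emph{region} is a connected component of uncut nodes in either tree. Its \emph{load} is $b$ times the number of cut nodes adjacent to it, plus the number of placed vertices whose home it contains.

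Consider, in one of the moral graphs, a connected component of the unplaced vertices. All bags meeting it lie in a single region. Each placed neighbor of the component lies in a bag of that region, so it either has its home there or belongs to an adjacent cut bag. Hence the number of placed neighbors is at most the load. One cut places at most $b$ vertices. If all loads stay below $\ell^*$, then $|\partial(v)|\le\ell^*+b$ in both graphs.

At each step, choose a region with the largest load $\ell$. Assign each contribution to this load to the corresponding node of the region, and cut a weighted centroid, that is, a node whose removal leaves pieces of weight at most $\ell/2$. There are at most $p$ pieces, and each has new load at most $\ell/2+2b$. Other regions of the same tree are unaffected. In the other tree the regions stay the same, and their loads increase by at most $b$ in total.

We use an exponential potential, as is standard in load balancing. Let $\Phi$ be the sum of $\exp(\mathrm{load}/(4b))$ over all regions, and let $y=e^{\ell/(8b)}$. One step changes $\Phi$ by at most
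\[
-y^2+e^{1/2}py+(e^{1/4}-1)y^2\le2py-\tfrac23y^2\le\tfrac32p^2 .
\]
Initially $\Phi=2$, and there are at most $2p$ steps. So $\Phi\le4p^3$ throughout, and we may take $\ell^*=4b\log(4p^3)$. \hfill$\blacksquare$

\subsection{The Error of the First-Stage Fit}

\begin{lem}\label{lem:first}
Let $\Sigma\in\cM(\cG)$, and assume one of the following.
\begin{enumerate}
\item[(i)] $\cG$ is $s$-aligned, $\eta_s\le1/2$, and $\rho=16p\eta_s^2$.
\item[(ii)] $\cG=\cG_k$, $s=p$, $\eta_{k+1}\le1/2$, and $\rho=3p\eta_{k+1}$.
\end{enumerate}
With probability at least $.99$, we have $d(\Sigma,\hat P^{-1})\le\rho/p$, and there is $H\in\cC_s$ with
\begin{equation}\label{eq:dec}
\tr(H\Sigma)\le\rho,\qquad \big\|\Sigma^{1/2}(\hat P-H)\Sigma^{1/2}-I\big\|_F^2\le4\rho .
\end{equation}
\end{lem}

\begin{pf}
It is enough to find factorizations $P=UU^T$ and $\hat P=(U+\Delta)(U+\Delta)^T$ in which the columns of $\Delta$ are $s$-sparse and $\|\Sigma^{1/2}\Delta\|_F^2\le\rho$. Indeed, $O=\Sigma^{1/2}U$ is orthogonal, so \eqref{eq:misfit} gives the bound on the misfit. With $H=\Delta\Delta^T$, the matrix in \eqref{eq:dec} is $O(\Sigma^{1/2}\Delta)^T+(\Sigma^{1/2}\Delta)O^T$, which gives \eqref{eq:dec}.

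Let $j_0=s$ in case (i) and $j_0=k+1$ in case (ii). Write $\eta=\eta_{j_0}$ and $|v|_\Sigma=(v^T\Sigma v)^{1/2}$. Apply Lemma \ref{lem:ds} with $t^2=12j_0\log p$ to each set of $j_0$ variables, after whitening. With probability at least $.99$,
\begin{equation}\label{eq:local}
|v^T(\hat\Sigma_0-\Sigma)v'|\le\eta\,|v|_\Sigma|v'|_\Sigma
\end{equation}
for all $v,v'$ supported on a common set of size $j_0$. We work on this event.

In case (i), take the aligned triangular factors $U$ and $\hat U=U+\Delta$, with columns $u_j$ and $u_j+\Delta_j$. Since $U^T\Sigma=U^{-1}$, we have $|u_j|_\Sigma=1$ and $\hat U_{jj}/U_{jj}=1+u_j^T\Sigma\Delta_j$. Hence $\log\det\hat P-\log\det P\le2\sum_ju_j^T\Sigma\Delta_j$. The likelihood of $\hat P$ is at least that of $P$, so
\[
0\ge\sum_j\Big[2u_j^T(\hat\Sigma_0-\Sigma)\Delta_j+\Delta_j^T\hat\Sigma_0\Delta_j\Big]\ge\sum_j\Big[\tfrac12|\Delta_j|_\Sigma^2-2\eta|\Delta_j|_\Sigma\Big].
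\]
The Cauchy--Schwarz inequality gives $\sum_j|\Delta_j|_\Sigma^2\le16p\eta^2$.

In case (ii), optimizing over the scale shows that $\tr(\hat P\hat\Sigma_0)=p$. Both $P$ and $\hat P$ lie in $\cC_{k+1}$. So \eqref{eq:local} gives $\tr(\hat P\Sigma)\le(1+2\eta)p$ and
\[
\log\det P-\log\det\hat P\le\tr(P\hat\Sigma_0)-p\le\eta p .
\]
By \eqref{eq:kl}, $p\,d(\Sigma,\hat P^{-1})\le3\eta p$. Take $U=\Sigma^{-1/2}$ and $U+\Delta=\Sigma^{-1/2}(\Sigma^{1/2}\hat P\Sigma^{1/2})^{1/2}$.
\end{pf}

\subsection{The Corrected Statistic}

In this subsection $\hat P$ is fixed, and probabilities refer to the last two groups of observations. For $i=1,2$, write
\[
S_i=\Sigma^{-1/2}\hat\Sigma_i\Sigma^{-1/2}=Z_i^TZ_i/n=I+\Xi_i,
\]
where $Z_1,Z_2$ are independent $n\times p$ standard normal matrices. On symmetric matrices, $B(N,N')=\tr(NS_1N'S_2)$ is a symmetric positive semidefinite bilinear form. If $N=\Sigma^{1/2}M\Sigma^{1/2}=I+E$, then
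\begin{equation}\label{eq:F}
\hat F(M)=B(N,N)-\tr[N(S_1+S_2)]+p=B(E,E)+Y(E),
\end{equation}
where $Y(E)=2\,\tr(E\Xi_1\Xi_2)+\tr[E(\Xi_1+\Xi_2)]+\tr(\Xi_1\Xi_2)$.

For any fixed matrix $A$, the variable $\tr(A\Xi_i)$ has mean zero and variance at most $2\|A\|_F^2/n$. Applying this first to $\Xi_2$ and then to the entries of $A\Xi_1A'$ gives
\[
\E\big[\tr(A\Xi_1A'\Xi_2)^2\big]\le4\|A\|_F^2\|A'\|_F^2/n^2 .
\]
Consequently $\E B(A,A')=\tr(AA')$ and $\E Y(E)=0$, and the standard deviations satisfy
\begin{equation}\label{eq:sd}
\mathrm{sd}\,B(A,A')\le\frac{2\|AA'\|_F}{\sqrt n}+\frac{2\|A\|_F\|A'\|_F}{n},\qquad
\mathrm{sd}\,Y(E)\le\frac{4\sqrt p\,\|E\|_F}{n}+\frac{2\|E\|_F}{\sqrt n}+\frac{2p}{n}.
\end{equation}

The next lemma limits how much a correction can gain by adapting to the data. Put
\[
t=\min(s\log p,\,n),\qquad\kappa=1+\sqrt{pt}/n .
\]

\begin{lem}\label{lem:atoms}
Let $N'$ be fixed with $\|N'\|\le2$. With probability at least $.99$,
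\[
|a^TS_1N'S_2a|\le C\kappa\sqrt{a^TS_1a\cdot a^TS_2a}
\]
for all $a=\Sigma^{1/2}v$ with $v$ $s$-sparse.
\end{lem}

\begin{pf}
Let $W=Z_1N'Z_2^T$. Since $a^TS_1N'S_2a=n^{-2}(Z_1a)^TW(Z_2a)$, it suffices to show that
\[
|(Z_1a)^TW(Z_2a)|\le C(n+\sqrt{pt})\,|Z_1a|\,|Z_2a| .
\]
We use a consequence of Lemma \ref{lem:ds} and rotation invariance. If $A$ is fixed with $b$ columns and $Z$ is standard normal with $b$ rows, then $\|ZA\|\le\|A\|(2\sqrt b+u)$ with probability at least $1-2e^{-u^2/2}$.

If $s\log p\ge n$, conditioning on $Z_2$ gives $\|W\|\le C\sqrt n(\sqrt n+\sqrt p)$ with probability at least $.99$, which is enough.

Otherwise $s\le t=s\log p<n$. Fix a support of size $s$. Let $V$ be the corresponding space of vectors $a$, and let $\Pi$ be the orthogonal projection onto $V$. Let the columns of $O_i$ be an orthonormal basis of $Z_iV$, chosen as a function of $Z_i\Pi$. Because $Z_i(I-\Pi)$ is independent of $Z_i\Pi$, we may write
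\[
O_i^TZ_i=A_i+Z_i'(I-\Pi),\qquad A_i=O_i^TZ_i\Pi,
\]
where $Z_1',Z_2'$ are $s\times p$ standard normal matrices, independent of each other and of $A_1,A_2$. Take $u=C\sqrt t$. Outside an event of probability $O(e^{-u^2/2})$, we have $\|A_i\|\le C\sqrt n$ and $\|Z_2'\|\le C(\sqrt p+\sqrt t)$, and the four terms in the expansion of $O_1^TWO_2$ have norms at most
\[
Cn,\qquad C\sqrt{nt},\qquad C\sqrt{nt},\qquad C\sqrt t(\sqrt p+\sqrt t).
\]
A union bound over the at most $e^t$ supports finishes the proof.
\end{pf}

\begin{prop}\label{prop:second}
Let $\hat P$ be a fixed positive definite matrix, and let $R\ge p/n$.
\begin{enumerate}
\item[(a)] If some $H\in\cC_s$ satisfies \eqref{eq:dec} with $\rho\ge p/n$, then $\Pr(T>R)\le20\rho/R$.
\item[(b)] If $n\ge C$ and $p\,d(\Sigma,\hat P^{-1})\ge C\kappa R$, for a large enough $C$, then $\Pr(T>R)\ge.95$.
\end{enumerate}
\end{prop}

\begin{pf}
For (a), Markov's inequality shows that $H$ violates the constraint in \eqref{eq:T} with probability at most $2\rho/R$. By \eqref{eq:F} and \eqref{eq:sd}, $\E|\hat F(\hat P-H)|\le4\rho+8\rho+4\rho+2\rho$. A second use of Markov's inequality gives the claim.

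For (b), let $N_0=\Sigma^{1/2}\hat P\Sigma^{1/2}=I+E_0$ and $x=\|N_0\|_F$. For any feasible $H$, the matrix $\tilde H=\Sigma^{1/2}H\Sigma^{1/2}$ is a sum $\sum_la_la_l^T$ with vectors $a_l$ as in Lemma \ref{lem:atoms}. The constraint implies that
\begin{equation}\label{eq:budget}
\sum_l\sqrt{a_l^TS_1a_l\cdot a_l^TS_2a_l}\le R/2 .
\end{equation}

\emph{Case 1: $x>24(R+\sqrt p)$.} By Chebyshev's inequality, with probability at least $.95$ we have $B(N_0,N_0)\ge9x^2/16$ and $\tr[N_0(S_1+S_2)]\le3\sqrt p\,x$. The triangle inequality for the seminorm defined by $B$, together with \eqref{eq:budget}, gives $B(\tilde H,\tilde H)^{1/2}\le R/2$. So for every feasible $H$,
\[
\hat F(\hat P-H)\ge(3x/4-R/2)^2-3\sqrt p\,x\ge x^2/8>R .
\]

\emph{Case 2: $x\le24(R+\sqrt p)$.} Let $e_i>-1$ be the eigenvalues of $E_0$. Form $E'$ by replacing each $e_i$ with $\min(e_i,1)$, and put $N'=I+E'$. Then
\[
h:=\tr(E_0E')=\sum_i\min(e_i^2,|e_i|)\ge p\,d(\Sigma,\hat P^{-1}).
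\]
We also have $\|E'\|\le1$, $\|E'\|_F^2\le\min(h,p)$, and
\[
\|E'\|_F\le\|E_0\|_F\le\min\big\{\sqrt h+h,\ 25(R+\sqrt p)\big\}.
\]
Since $B(N-N',N-N')\ge0$, the expression \eqref{eq:F} is at least the affine function
\[
\Lambda(N)=2B(N,N')-B(N',N')-\tr[N(S_1+S_2)]+p .
\]
On the event of Lemma \ref{lem:atoms}, \eqref{eq:budget} gives, for all feasible $H$ at once,
\begin{equation}\label{eq:tangent}
\hat F(\hat P-H)\ge\Lambda(N_0-\tilde H)\ge\Lambda(N_0)-2B(\tilde H,N')\ge\Lambda(N_0)-C\kappa R .
\end{equation}
Now $\Lambda(N_0)=2B(E_0,E')-B(E',E')+Y(E_0)$ has mean $2h-\|E'\|_F^2\ge h$. By \eqref{eq:sd} and $R\ge p/n$, its standard deviation is at most
\[
C\left(\frac{\sqrt h+h}{\sqrt n}+\frac{(R+\sqrt p)\sqrt p}{n}\right)\le C\left(\sqrt{hR}+\frac h{\sqrt n}+\kappa R\right).
\]
When $n$ and $h/(\kappa R)$ are large enough, this is at most $h/20$, and so $\Lambda(N_0)\ge h/2$ with probability at least $.99$. Then \eqref{eq:tangent} gives $T>R$.
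\end{pf}

\noindent\textbf{Proof of Theorems \ref{thm:upper} and \ref{thm:general}:} In both theorems $R=500\rho$, where $\rho\ge p/n$ is as in Lemma \ref{lem:first}. Under $H_0$, that lemma bounds the misfit, and together with Proposition \ref{prop:second}(a) it bounds the Type I error by $.01+.04$.

Under $H_A$ we always have $d(\Sigma,\hat P^{-1})\ge\epsilon$, because $\hat P^{-1}\in\cM(\cG)$. So Proposition \ref{prop:second}(b) applies as soon as $\epsilon\ge C\kappa R/p$. In the two theorems respectively, this holds if
\[
\epsilon\ge C\,\frac{s\log p}{n}\left(1+\frac{\sqrt{ps\log p}}{n}\right)
\qquad\text{or}\qquad
\epsilon\ge C\sqrt{\frac{k\log p}{n}}\left(1+\sqrt{\frac pn}\right).
\]
These follow from the stated bounds on $n$. \hfill$\blacksquare$

\section{Proof of the Lower Bound}

In this appendix $n$ is the total number of observations, and $p$ is large. We put one prior on the null hypothesis and another, with high probability, on the alternative. For any test, the two worst-case errors then sum to at least one, minus the total variation distance $\mathrm{TV}$ between the two laws of the data, minus the probability that the second prior misses the alternative. We view the data by columns, so that each variable contributes one vector in $\mathbb R^n$.

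\subsection{Random Covariance Matrices Are Far from Sparse Networks}

\begin{lem}\label{lem:far}
There is an absolute constant $c_0\in(0,1)$ such that the following holds for large $p$, with $k=\lfloor c_0p/\log p\rfloor$. Let $S$ be a fixed set of vertices containing disjoint sets $S'$ and $S''$, each of size at least $p/12$. Let $\Sigma$ be a random covariance matrix whose entries between $S$ and its complement are zero, and put $\Gamma=\Sigma_{SS}$. Suppose that the entries of $\Sigma_{S'S''}$ are jointly normal with covariance matrix at least $\sigma^2I$, where $p^{-3}\le\sigma^2\le1$. Then
\[
\Pr\Big(\tfrac1{10}I\preceq\Gamma\preceq10I\ \text{ and }\ d(\Sigma,\cG_k)<c_0p\sigma^2\Big)\le e^{-p^2/2}.
\]
\end{lem}

\begin{pf}
Put $\delta=\sqrt{c_0}\,p\sigma$. On the event in question, \eqref{eq:misfit} gives an orthogonal $O$ and a matrix $U$ with at most $p(k+1)$ nonzero entries such that $\|\Sigma^{1/2}U-O\|_F\le\delta$. Keeping only the rows in $S$, we obtain $\|U_S-\Gamma^{-1/2}O_S\|_F\le4\delta$. In particular $\|U_S\|_F\le8p$.

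The $|S|\times p$ matrices with this sparsity and this norm bound have a $\delta$-net of size at most
\[
\big[p^2(1+16p/\delta)\big]^{p(k+1)}\le p^{4p(k+1)}\le e^{8c_0p^2}.
\]
Say that a point of the net \emph{covers} $\Gamma$ if $\frac1{10}I\preceq\Gamma\preceq10I$ and the point is within $5\delta$ of some $L$ with $LL^T=\Gamma^{-1}$. On our event, $\Gamma$ is covered, with $L=\Gamma^{-1/2}O_S$.

If one point covers both $\Gamma$ and $\Gamma'$, then $\|\Gamma^{-1}-\Gamma'^{-1}\|_F\le2\sqrt{10}\cdot10\delta$, and hence $\|\Gamma-\Gamma'\|_F\le C\delta$. Being covered by a given point therefore confines $\Sigma_{S'S''}$ to a fixed ball of radius $C\delta$, in a space of dimension $N\ge p^2/144$. The density of $\Sigma_{S'S''}$ is at most $(2\pi\sigma^2)^{-N/2}$, and the ball has volume at most $(2\pi eC^2\delta^2/N)^{N/2}$. The probability is thus at most $(144eC^2c_0)^{N/2}$, which is below $e^{-p^2}$ for small $c_0$. A union bound over the net completes the proof.
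\end{pf}

\subsection{The Term $1/\epsilon$}\label{sec:easy}

Under the null prior, take $\Sigma=I$. Under the alternative prior, put $\sigma^2=\epsilon/(c_0p)$, where $\epsilon\le c_0/100$. Draw an $m\times(p-m)$ standard normal matrix $L$. Let the roots be independent standard normal variables, and let
\[
X_{\mathrm{leaves}}=\sigma LX_{\mathrm{roots}}+\sqrt{1-\sigma^2(p-m)}\;e,\qquad e\sim N(0,I).
\]
With probability tending to one, $\|\sigma L\|\le.2$, so the spectrum of $\Sigma$ lies in $[1/10,10]$. Lemma \ref{lem:far}, with $S$ the set of all vertices, shows that $d(\Sigma,\cG_k)\ge\epsilon$ with probability tending to one.

Given the root columns $x_a$, the leaf columns are independent $N(0,I+D)$ vectors, where $D=\sigma^2\sum_a(x_ax_a^T-I)\succeq-I/2$. The Kullback--Leibler divergence from the null law is therefore at most
\[
\frac m2\,\E\|D\|_F^2=\frac m2\,\sigma^4(p-m)n(n+1)\le(\epsilon n/c_0)^2 .
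\]
By Pinsker's inequality, $\mathrm{TV}\le\epsilon n/c_0$. This proves Theorem \ref{thm:lower} when $1/\epsilon$ is the larger of its two terms.

\subsection{Two Comparison Lemmas}

The rest of the proof combines moment matching, in the manner of \citet{lns99} and \citet{cl11}, with Lindeberg's method of replacing one summand at a time. We match every moment up to a high order except the second.

\begin{lem}\label{lem:moments}
For each integer $J\ge2$ there are probability measures $\mu_0,\mu_1$ on $[0,1]$ whose moment differences $\gamma_l=\int t^l\,d\mu_0-\int t^l\,d\mu_1$ satisfy $\gamma_2\ge J^{-4}$, and $\gamma_l=0$ for all other $l\le J$.
\end{lem}

\begin{pf}
A.~A.~Markov's inequality states that $\sup_{[0,1]}|f'|\le2J^2\sup_{[0,1]}|f|$ for polynomials of degree at most $J$. So the functional $f\mapsto f''(0)/2$ has norm at most $2J^4$ on these polynomials. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure of total variation norm at most $2J^4$. The functional vanishes on constants, so the positive and negative parts have the same mass, which is at most $J^4$. Normalize them to obtain $\mu_0$ and $\mu_1$.
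\end{pf}

Let $\phi$ be the standard normal distribution on $\mathbb R^n$. From here on, densities are taken with respect to $\phi$, and norms of functions are $L^2$ norms with respect to $\phi$ or its powers. We write $f^{\otimes l}(y_1,\dots,y_l)=f(y_1)\cdots f(y_l)$.

\begin{lem}\label{lem:step}
Let $F$ be a fixed function, and let $\zeta,\zeta'$ be random functions with bounded norms. Suppose that all three have $\phi$-integral zero and are everywhere at least $-1/2$. Then
\[
\mathrm{TV}\Big(\E(1+F+\zeta)^{\otimes m},\ \E(1+F+\zeta')^{\otimes m}\Big)\le\sum_{l=1}^m(2m)^{l/2}\big\|\E\zeta^{\otimes l}-\E\zeta'^{\otimes l}\big\| .
\]
\end{lem}

\begin{pf}
Divide the difference of the two densities by $(1+F)^{\otimes m}$, and expand over the subsets of $\{1,\dots,m\}$. Under the law $(1+F)^{\otimes m}$, the term for a subset has mean zero in each of its coordinates, so distinct terms are orthogonal. A subset of size $l$ contributes squared norm at most $2^l\|\E\zeta^{\otimes l}-\E\zeta'^{\otimes l}\|^2$, and there are at most $m^l$ such subsets. The $L^1$ norm is at most the $L^2$ norm, and the claim follows.
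\end{pf}

\subsection{The Two Priors}

By Section \ref{sec:easy}, we may assume that the second term in Theorem \ref{thm:lower} is the larger one, so that $\epsilon\ge p^{-1/2}$. Observations can always be discarded, so it suffices to treat $n=\lfloor p^{1/4}\epsilon^{-1/2}\log^{-3}p\rfloor$. Then
\[
p^{1/5}\le n\le\sqrt p,\qquad\xi:=\epsilon n^2/\sqrt p\le\log^{-6}p .
\]
Call a quantity \emph{negligible} if it is at most $p^Ce^{-cn}$. Apply Lemma \ref{lem:moments} with $J=\lceil2\log_2p\rceil$, and put
\[
r=\Big\lfloor\frac{c_0p}{48\epsilon}\Big\rfloor,\qquad\tau=\frac1{2r},\qquad\beta^2=\frac1{n\sqrt{\log p}},\qquad\omega=\frac1{\sqrt{8m}},\qquad\theta=\frac{\tau^2}{8\omega^2\beta^4\gamma_2}.
\]
For $\epsilon\le c$ we have $12p\le r\le p^{3/2}$ and $p/r\le C\epsilon$. Moreover,
\begin{equation}\label{eq:room}
\omega r\theta\le C\xi\log^5p\le C/\log p ,
\end{equation}
and in particular $\theta\le1/2$.

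Each prior is generated by $r$ independent steps. Under the null prior, a step is a \emph{hub step} with probability $\theta$ and is idle otherwise. Under the alternative prior, it is a hub step with probability $\theta$, a \emph{factor step} with probability $1/2$, and idle otherwise. A hub step $i$ draws a uniformly random root $a_i$ and an independent size $t_i$. The size has law $\mu_0$ under the null prior and $\mu_1$ under the alternative prior. If there are more than $1/(4\omega)$ hub steps, we set $\Sigma=I$. By \eqref{eq:room} and the Chernoff bound, this has negligible probability.

Otherwise, the roots are independent standard normal variables, and each leaf $j$ is assigned independently as follows. The errors $e_j$ are independent and standard normal.
\begin{itemize}
\item It joins hub step $i$ with probability $\omega t_i$. Then $X_j=\pm\beta X_{a_i}+\sqrt{1-\beta^2}\,e_j$, where the sign is drawn uniformly as part of the prior.
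\item Under the alternative prior only, it joins a set $S$ with probability $1/2$. Then
\[
X_j=\sqrt{1-\tau Q}\,e_j+\sqrt\tau\sum_iL_{ji}W_i .
\]
The sum runs over the $Q$ factor steps. The loadings $L_{ji}$ are standard normal numbers drawn as part of the prior. The $W_i$ are unobserved independent standard normal variables, drawn afresh for each observation.
\item With the remaining probability, $X_j=e_j$.
\end{itemize}

The null prior is supported on $\cM(\cG_\star)$. Under the alternative prior, the variables in $S$ are independent of the rest and have covariance matrix $\Gamma=(1-\tau Q)I+\tau LL^T$. With probability tending to one, $|S|\ge p/5$ and $Q\ge r/3\ge4p$. In that case Lemma \ref{lem:ds} gives $QI/4\preceq LL^T\preceq9QI/4$ with probability tending to one, and so $I/2\preceq\Gamma\preceq3I$.

Split $S$ into halves $S'$ and $S''$, and condition on all draws of the prior except the loadings of $S''$. If $L_{S'}L_{S'}^T\succeq QI/4$, then $\Sigma_{S'S''}=\tau L_{S'}L_{S''}^T$ is normal with covariance at least $\tau^2QI/4\succeq I/(48r)$. Lemma \ref{lem:far} now gives
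\[
d(\Sigma,\cG_k)\ge\frac{c_0p}{48r}\ge\epsilon
\]
with probability tending to one. Theorem \ref{thm:lower} therefore follows from the next result.

\begin{prop}\label{prop:tv}
The laws of the data under the two priors satisfy $\mathrm{TV}\le C/\log p$.
\end{prop}

\subsection{Comparing the Two Laws}

\noindent\textbf{Proof of Proposition \ref{prop:tv}:} Under both priors, the root columns $x_a$ are independent draws from $\phi$ and are independent of the draws of the prior. We condition on them and compare the laws of the leaf columns. Outside an event of negligible probability, $|x_a|^2\le2n$ for all $a$.

\medskip
\noindent\emph{Step 1: the density of a leaf column.} Let $\psi_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^n$. By Mehler's formula, the vector $\pm\beta x+\sqrt{1-\beta^2}\,z$, with $z\sim\phi$ and a random sign, has density $1+g_x$, where
\[
g_x=\sum_{|\alpha|=2,4,\dots}\beta^{|\alpha|}\psi_\alpha(x)\psi_\alpha,\qquad
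1+\|g_x\|^2\le\sum_\alpha\beta^{2|\alpha|}\psi_\alpha(x)^2\le(1-\beta^4)^{-n/2}e^{\beta^2|x|^2}.
\]
Hence $g_x\ge-1$, and $\|g_x\|\le1$ when $|x|^2\le2n$. Also $\E\|g_x\|^4\le C$ for $x\sim\phi$. Define
\[
q_x(y)=\sum_{|\alpha|=2}\psi_\alpha(x)\psi_\alpha(y)=\tfrac12\tr\big[(xx^T-I)(yy^T-I)\big].
\]
Then $\|q_x\|^2=\frac12\|xx^T-I\|_F^2\le4n^2$ when $|x|^2\le2n$. Put $\Psi_l=\sum_{|\alpha|=l}\psi_\alpha^{\otimes2}$. These functions are orthogonal, with $\|\Psi_l\|^2\le n^l$. For $x\sim\phi$,
\begin{equation}\label{eq:kernels}
\E q_x=0,\qquad\E q_x^{\otimes2}=\Psi_2,\qquad\E g_x^{\otimes2}=\sum_{l=2,4,\dots}\beta^{2l}\Psi_l .
\end{equation}

Let $f_i\sim\phi$ be the column of values of the factor $W_i$. Given the roots, the steps and the $f_i$, with at most $1/(4\omega)$ hub steps, the leaf columns are independent and identically distributed. Under the null and alternative priors respectively, their density is
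\begin{equation}\label{eq:dens}
1+\sum_{\text{hub }i}\omega t_ig_{x_{a_i}}
\qquad\text{and}\qquad
1+\sum_{\text{hub }i}\omega t_ig_{x_{a_i}}+\tfrac12(\ell_D-1).
\end{equation}
Here $\ell_D$ is the density of $N(0,I+D)$, and $D=\tau\sum_{\text{factor }i}(f_if_i^T-I)$.

We associate a random function with each step. For null step $i$, let $\zeta_i=\omega t_ig_{x_{a_i}}$ if it is a hub step, and $\zeta_i=0$ otherwise. Define $\zeta_i'$ for alternative step $i$ in the same way, except that a factor step has
\[
\zeta_i'=\tfrac\tau2\,q_{f_i}\,1\{|f_i|^2\le2n\}.
\]
We take all $2r$ steps to be independent.

\medskip
\noindent\emph{Step 2: positivity.} Modify the data by replacing each leaf column that has $|y|^2>4n$ with a fresh draw from $\phi$ conditioned on that region. Every leaf has variance at most $2$, outside an event of negligible prior probability. So the modification changes each law by a negligible amount. It replaces a leaf density $f$ with $\cA f$, where $\cA f$ equals $f$ on $\{|y|^2\le4n\}$ and equals the $\phi$-average of $f$ over the complement elsewhere. The operator $\cA$ is a conditional expectation, so it preserves integrals and lower bounds and does not increase norms.

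For every symmetric $M$,
\begin{equation}\label{eq:quad}
\big|\cA\,\tr[M(yy^T-I)]\big|\le Cn\|M\| .
\end{equation}
This is clear on the ball. Outside it, use rotation invariance and the bound $\E[\chi_n^2\mid\chi_n^2>4n]\le4n+3$. That bound holds because the logarithm of the $\chi_n^2$ density has slope at most $-3/8$ beyond $4n$.

Let $F$ be a sum that contains, for each $i$, a prescribed one of $\zeta_i$, $\zeta_i'$ and $0$. Let $D_F$ be defined like $D$, using only the factor steps in $F$. Call $F$ \emph{regular} if it has at most $1/(4\omega)$ hub steps, each of its factors has $|f_i|^2\le2n$, and $\|D_F\|\le4\sqrt{n/r}$. By \eqref{eq:room} and Lemma \ref{lem:ds}, $F$ fails to be regular with negligible probability. For regular $F$, \eqref{eq:quad} and $n^3/r\le C\xi$ give
\[
\cA F\ge-\tfrac14-C\sqrt{n^3/r}\ge-\tfrac12 .
\]
Single terms always satisfy $\cA\zeta_i,\cA\zeta_i'\ge-\max(\omega,C\tau n^2)\ge-1/2$.

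Let $\mathbb P_F$ be the law with density $(1+\cA F)^{\otimes m}$ if $1+\cA F\ge0$, and let it be $\phi^{\otimes m}$ otherwise. Averaging over the steps and the $f_i$, define
\[
\mathbb Q_i=\E\,\mathbb P_{\zeta_1'+\dots+\zeta_i'+\zeta_{i+1}+\dots+\zeta_r},\qquad0\le i\le r .
\]
By \eqref{eq:dens}, $\mathbb Q_0$ is at a negligible distance from the modified null law.

\medskip
\noindent\emph{Step 3: $\mathbb Q_r$ is close to the modified alternative law.} Suppose that $F=\sum_i\zeta_i'$ is regular. Then $\|D\|_F^2\le16n^2/r\le C\xi/\sqrt p$. The function $\tau\sum_iq_{f_i}=\frac12\tr[D(yy^T-I)]$ has squared norm $\frac12\|D\|_F^2$, and its inner product with $\ell_D$ has the same value. Since $\|\ell_D\|^2=\det(I-D^2)^{-1/2}\le(1-\|D\|_F^2)^{-1/2}$,
\[
\Big\|\ell_D-1-\tau\sum_iq_{f_i}\Big\|^2=\|\ell_D\|^2-1-\tfrac12\|D\|_F^2\le\|D\|_F^4 .
\]
As $1+\cA F\ge1/2$, the $\chi^2$ divergence of the modified alternative leaf density from $1+\cA F$ is at most $\|D\|_F^4$. This also bounds the Kullback--Leibler divergence. By Pinsker's inequality, the two laws of the $m$ leaves are within $\sqrt m\,\|D\|_F^2\le C\xi$. After averaging, the distance between $\mathbb Q_r$ and the modified alternative law is at most $C\xi$ plus a negligible term.

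\medskip
\noindent\emph{Step 4: replacing the steps.} To compare $\mathbb Q_{i-1}$ with $\mathbb Q_i$, condition on the sum $F$ of the $r-1$ terms that they share. When $F$ is regular, Lemma \ref{lem:step} applies to $\cA F$, $\cA\zeta_i$ and $\cA\zeta_i'$. Since $\cA$ does not increase norms, we obtain, up to a negligible term,
\begin{equation}\label{eq:sum}
\mathrm{TV}(\mathbb Q_0,\mathbb Q_r)\le r\sum_{l=1}^m(2m)^{l/2}\Big\|\theta\omega^l\gamma_l\,\bar g_l-\tfrac12\big(\tfrac\tau2\big)^l\bar q_l\Big\| ,
\end{equation}
where
\[
\bar g_l=\frac1{p-m}\sum_ag_{x_a}^{\otimes l},\qquad\bar q_l=\E_{f\sim\phi}\big[q_f^{\otimes l}\,1\{|f|^2\le2n\}\big].
\]

By \eqref{eq:kernels} and the Cauchy--Schwarz inequality, $\|\bar q_1\|$ and $\|\bar q_2-\Psi_2\|$ are negligible. Since $\gamma_1=0$, the term $l=1$ in \eqref{eq:sum} is negligible.

The choice of $\theta$ makes the term $l=2$ equal to $\frac m{16r}\|\beta^{-4}\bar g_2-\bar q_2\|$. This is where the hubs imitate the factors. Averaging over the independent roots and using \eqref{eq:kernels},
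\[
\E\|\bar g_2-\beta^4\Psi_2\|\le\Big(\sum_{l\ge4}\beta^{4l}n^l\Big)^{1/2}+\Big(\frac{\E\|g_x\|^4}{p-m}\Big)^{1/2}\le2\beta^8n^2+\frac C{\sqrt p}.
\]
Up to a negligible amount, the term $l=2$ thus has expectation at most
\[
C\epsilon\Big(\beta^4n^2+\frac1{\beta^4\sqrt p}\Big)=C\Big(\frac\epsilon{\log p}+\xi\log p\Big).
\]

For $l\ge3$ we bound the two parts separately. The hub part vanishes for $l\le J$. Since $\sqrt{2m}\,\omega=1/2$, $|\gamma_l|\le1$ and $\|\bar g_l\|\le1$, it contributes at most $r\sum_{l>J}2^{-l}\le p^{-1/2}$. For the factor part, let $f,f'\sim\phi$ be independent. Then
\[
\|\bar q_l\|^2\le(4n^2)^{l-2}\,\E\langle q_f,q_{f'}\rangle^2=(2n)^{2l-4}\|\Psi_2\|^2\le(2n)^{2l-2}.
\]
Because $\sqrt{2m}\,\tau n\le1/24$, its contribution is at most
\[
\frac r{2n}\sum_{l\ge3}\big(\sqrt{2m}\,\tau n\big)^l\le\frac{Cp^{3/2}n^2}{r^2}\le C\epsilon\xi .
\]
Add these bounds to those of Steps 2 and 3, and average over the roots. Since $\xi\le\log^{-6}p$, the total is at most $C/\log p$. \hfill$\blacksquare$

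\end{document}
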